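# Linear Fractional Construction Rules for Sufficient Matrices: Structure and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far the rules of E.-Nagy, Illés, Povh, Varga and Žerovnik for generating sufficient matrices can be extended. We consider two kinds of linear fractional formulas defined at the zero matrix: those that use each input once, and those that reuse their inputs but are stated uniformly for all orders. For both kinds, we characterize the formulas that map $\mathcal P$-matrices to $\mathcal P_0$-matrices. These include all that preserve sufficiency. Each is a combination of three operations, applied to the inputs and to constant $\mathcal P_0$-matrices: Schur complement, block triangular completion, and gluing at a single diagonal entry. Gluing preserves sufficiency, and repeated gluing can increase the optimized handicap exponentially, whereas the published rules cannot increase it. Nevertheless, a $\mathcal P$-matrix of order $n\ge4$ can be generated from smaller sufficient matrices, by such rules of size less than $n$, if and only if it is reducible or has a rank-one cut. Here the size bounds the order of the constants hidden in a rule. For every $n\ge5$, we give an integer $\mathcal P$-matrix that cannot even be approximated in this way, also when all positive semidefinite and all triangular sufficient matrices are admitted as starting points.

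**Keywords** Sufficient matrices · $\mathcal P_*(\kappa)$-matrices · Linear complementarity problems · Preserver problems

## 1 Introduction

Algorithms for linear complementarity problems (LCPs) are commonly analyzed for sufficient matrices [4], and the iteration bounds of interior point algorithms depend on the handicap of the matrix [16]. Test matrices are hard to obtain, because recognizing sufficiency is co-NP-complete [17]. It is therefore natural to build them from smaller ones.

Illés and Morapitiye [14] began this program. E.-Nagy, Illés, Povh, Varga and Žerovnik [7, Sect. 3] extended it to fifteen construction steps, among them pivoting, scaling, blowing and duplication. They left open how to construct large sufficient matrices, and they asked for more examples with exponential handicap, like Csizmadia's matrix [6]. E.-Nagy and Végh [8] later showed that sufficient LCPs can be solved in time polynomial in the input size and the *optimized* handicap, which is the infimum of the handicap over row scalings. This number is zero for Csizmadia's matrix.

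We ask which further rules exist and what they can generate. The closest earlier results concern linear maps of one matrix space into itself. Berman, Hershkowitz and Johnson [1] determined those that map the $\mathcal P$-matrices onto themselves. Hershkowitz and Johnson [12] treated maps into this class, under a nonsingularity assumption. Construction rules may also change the order, take several inputs and contain inverses. Tsatsomeros and Zhang [18] construct all $\mathcal P$-matrices recursively, but their admissible choices depend on the matrix already built. Our subject is fixed formulas that work for every input.

We study linear fractional rules that either use each input once or are uniform in the order. Theorems 4.1 and 4.2 characterize those that map $\mathcal P$ into $\mathcal P_0$. The main step shows that a uniform rule gains nothing from reusing an input: after a change of basis, the copies can be replaced by independent matrices. Apart from Schur complements and block triangular completions, only one operation remains. It is the 1-subdirect sum, which Fallat and Johnson [9] studied for $\mathcal P$, $\mathcal P_0$ and other classes. We call it gluing.

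The classification yields an unconditional lower bound, Theorem 5.1. Suppose that an irreducible matrix of order $n\ge4$ with no rank-one cut is generated by such rules of size less than $n$, in any number of steps. Then one of the starting matrices already had order at least $n$ and an optimized handicap at least as large. Almost every matrix satisfies these hypotheses. Rank-one cuts are known from work on matrices with equal principal minors [2, 11], and our tree argument is in the spirit of Cunningham's decomposition of digraphs [5].

Section 2 collects the preliminaries. Section 3 defines the rules and compares gluing with the steps of [7]. Section 4 contains the classification. In Sect. 5, we prove the lower bound and its converse, and give the explicit examples.

**Notation** Vectors are bold and index sets are calligraphic. We write $\circ$ for the componentwise product and $\otimes$ for the Kronecker product. Matrices are indexed by finite sets and padded with zeros when added, so principal rearrangements are implicit. The Schur complement of a nonsingular block $W_{\mathcal K\mathcal K}$ in $W$ is $W/\mathcal K$. The letter $\Lambda$ denotes a positive diagonal matrix, $\mathbf e$ is the all-one vector, $\mathbf e_i$ is a unit vector, and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

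## 2 Matrix Classes

**Definition 2.1** A real square matrix is a $\mathcal P$-matrix ($\mathcal P_0$-matrix) if its principal minors are positive (nonnegative). A matrix $M$ is *sufficient* if $\mathbf x\circ M\mathbf x\le\mathbf 0$ implies $\mathbf x\circ M\mathbf x=\mathbf 0$, and the same holds for $M^T$.

Sufficient matrices lie between $\mathcal P$ and $\mathcal P_0$. We use three standard facts; see [3, Chap. 3], [16, Lemma 4.1] and [7, Lemma 3.1].

- **(F1)** $M\in\mathcal P$ if and only if $\mathbf x\circ M\mathbf x\le\mathbf 0$ implies $\mathbf x=\mathbf 0$. The class $\mathcal P$ is open and closed under inversion.
- **(F2)** $M\in\mathcal P_0$ if and only if $M+\Lambda$ is nonsingular for every $\Lambda$. In this case $M+\Lambda\in\mathcal P$.
- **(F3)** If a row of a sufficient matrix is zero, then so is the corresponding column.

**Definition 2.2** Let $s_+$ and $-s_-$ be the sums of the positive and of the negative entries of $\mathbf x\circ M\mathbf x$. Let $\rho(M)$ be the least $\rho\ge1$ with $s_-\le\rho s_+$ for all $\mathbf x$, or $\infty$ if there is none. Put $\rho^*(M)=\inf_\Lambda\rho(\Lambda M)$.

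Thus $\rho=1+4\widehat\kappa$ and $\rho^*=1+4\widehat\kappa^*$, where $\widehat\kappa$ is the handicap and $\widehat\kappa^*$ is the optimized handicap. The value $\rho(M)$ is finite exactly when $M$ is sufficient [19]. It equals $1$ exactly when $M$ is positive semidefinite (PSD), where symmetry is not required. We have $\rho(M^T)=\rho(M)$; see [20] and [17, Theorem 2.6]. Since $\rho(\Lambda M\Lambda)=\rho(M)$, it follows that $\rho^*(M^T)=\rho^*(M)$.

Adding a nonnegative diagonal matrix does not increase $\rho^*$. Neither does taking a Schur complement, because a vector for $W/\mathcal K$ extends to one for $W$ whose additional products are zero. Moreover,

$$\rho^*(M)=1\quad\text{for every irreducible } M\in\mathcal P_0 \text{ of order at most } 2. \tag{1}$$

Indeed, after a row scaling the two off-diagonal entries are equal or opposite, and the matrix is then PSD. Triangular sufficient matrices also have $\rho^*=1$, by [7, Corollary 3.1] and [8, Sect. 1].

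The *digraph* of $T$ has an arc $a\to b$ whenever $a\ne b$ and $t_{ab}\ne0$. The *components* of $T$ are its principal submatrices on the strong components of this digraph. They are the diagonal blocks of a block triangular form of $T$.

**Definition 2.3** A *rank-one cut* of a matrix is a partition of its indices into two sets, each with at least two elements, such that both off-diagonal blocks have rank at most one. A matrix is *prime* if it is irreducible and has no rank-one cut.

The non-prime matrices of a given order form a proper algebraic subset. Hence primeness is an open property, and it holds for almost every matrix.

**Lemma 2.1** *Let $a\ne b$ be indices outside $\mathcal K$. Suppose that the digraph of $T$ has a path from $a$ to $b$ whose inner nodes lie in $\mathcal K$. Then*
$$t_{ab}-T_{a\mathcal K}(T_{\mathcal K\mathcal K}+\Lambda)^{-1}T_{\mathcal Kb}$$
*is a nonzero rational function of $\Lambda$.*

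*Proof* Expand the function in the diagonal entries $\xi_i$ of $\Lambda^{-1}$. Each walk from $a$ to $b$ through $\mathcal K$, with loops allowed, contributes its weight times the $\xi_i$ of its inner nodes, up to sign. A shortest such path has no forward chord. It is therefore the only walk with its monomial, and this monomial does not cancel. □

## 3 Construction Rules for Sufficient Matrices

We continue the numbering of the steps in [7].

16. **(Gluing)** *If $G$ and $G'$ are sufficient and their index sets have exactly one common element, then $G+G'$ is sufficient.* In block form,
$$G=\begin{pmatrix}U&\mathbf b\\ \mathbf c^T&\alpha\end{pmatrix},\quad G'=\begin{pmatrix}\beta&\mathbf p^T\\ \mathbf q&V\end{pmatrix},\quad G+G'=\begin{pmatrix}U&\mathbf b&O\\ \mathbf c^T&\alpha+\beta&\mathbf p^T\\ O&\mathbf q&V\end{pmatrix}.$$

The next lemma justifies this step. Its first assertion is from [9].

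**Lemma 3.1** *Gluing preserves $\mathcal P$ and $\mathcal P_0$. For sufficient $G$ and $G'$,*
$$\rho(G+G')\le\rho(G)\rho(G')\quad\text{and}\quad\rho^*(G+G')\le\rho^*(G)\rho^*(G').$$

*Proof* We have $\det(G+G')=\det G\det V+\det U\det G'$. The same formula applies to every principal submatrix containing the common index, and the other principal submatrices are block diagonal. This proves the first assertion.

Put $\rho=\rho(G)$ and $\rho'=\rho(G')$. Fix a vector. Its two restrictions give sums $s_\pm$ and $s'_\pm$, and products $p$ and $p'$ at the common index. If $pp'\ge0$, put $c=0$. Otherwise, assume by symmetry that $p>0>p'$, and put $c=\min\{p,-p'\}$.

The sums for $G+G'$ are $s_\pm+s'_\pm-c$. Since $c\le s_+$ and $c\le s'_-\le\rho's'_+$,
$$s_-+s'_--c\le\rho(s_+-c)+(\rho-1)c+\rho's'_+\le\rho\rho'(s_++s'_+-c).$$
For $\rho^*$, multiply the row scaling of $G'$ by a constant so that the two scalings agree at the common index. □

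A *triangular completion* of given square matrices is any block triangular matrix having them as diagonal blocks. For a family $\mathcal S$, let $[\mathcal S]$ be its closure under gluing, triangular completion and Schur complements. If $\mathcal S\subseteq\mathcal P_0$, then $[\mathcal S]\subseteq\mathcal P_0$. A matrix obtained from copies of members of $\mathcal S$ by gluing alone is a *tree* over $\mathcal S$, and these copies are its *pieces*.

### 3.1 Linear Fractional Rules

We consider rules of the form

$$F=A+B\Delta(I+E\Delta)^{-1}C,\qquad\text{with template}\quad T=\begin{pmatrix}A&B\\-C&E\end{pmatrix}. \tag{2}$$

The template is constant, and $\Delta$ is formed from the inputs $M_1,\dots,M_g$. The indices of $A$ are the *output indices*, and those of $E$ are the *ports*. Whenever $F$ is defined, it is the Schur complement of the last two blocks in

$$\begin{pmatrix}A&B&O\\-C&E&I\\O&-I&\Delta\end{pmatrix}. \tag{3}$$

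**Definition 3.1** A *single-use rule* is a formula (2) with $\Delta=\operatorname{diag}(M_1,\dots,M_g)$. The orders of the inputs are fixed, and the template is arbitrary.

**Definition 3.2** A *uniform rule* consists of diagonal $0$–$1$ matrices $\Pi_1,\dots,\Pi_g$ of order $r$ with sum $I$, and a nonempty family of templates $T_\theta$, each with $r$ ports. We call the numbers $1,\dots,r$ *channels*. For any $n$, any $\theta_1,\dots,\theta_n$ and any inputs of order $n$, an *instance* of the rule is (2) with
$$\Delta=\sum_jM_j\otimes\Pi_j,\qquad A=\operatorname{diag}(A_{\theta_1},\dots,A_{\theta_n}),$$
and with $B,C,E$ formed in the same way as $A$.

Each channel carries one copy of one input. For example, take a block matrix whose blocks are built from the inputs and diagonal matrices by sums, products and inverses, where each inverse exists for all sufficient inputs. The standard calculus of linear fractional transformations [21, Chap. 10] writes it as a uniform rule. The parameter $\theta_i$ lists the $i$th entries of the diagonal matrices.

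**Definition 3.3** A rule of either kind is *valid* if all its outputs for inputs in $\mathcal P$ are defined and belong to $\mathcal P_0$. Its *width* is the supremum of the orders of the irreducible principal submatrices of its outputs for positive diagonal inputs. Its *size* is its width plus the number $g$ of inputs.

Every rule that maps all sufficient inputs to sufficient outputs is valid. A lower bound has to restrict the size, since a constant rule can contain any matrix. The size does not restrict the number of channels.

Steps 1, 5 and 7–11 of [7] are uniform rules with one channel and size at most three. They use the following templates, in all of which $E=0$ and $d\ge0$.

| Action on an index | $A$ | $B$ | $C$ |
|---|---|---|---|
| Deletion | empty | empty | empty |
| Scaling, shifting, sign reversal ($pq>0$) | $d$ | $p$ | $q$ |
| Blowing | $\left(\begin{smallmatrix}0&1\\-1&d\end{smallmatrix}\right)$ | $\mathbf e_1$ | $\mathbf e_1^T$ |
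| Duplication | $O_{2\times2}$ | $\mathbf e$ | $\mathbf e^T$ |

Steps 2 and 6 are single-use rules of size at most three. We take step 12 in the form given by its derivation in [7], as a combination of earlier steps. Step 3, the principal pivotal transformation (PPT), is undefined at the zero matrix, so we treat it separately. The PPT of $M$ on $\mathcal K$ is obtained by gluing a copy of $J$, at its second index, to each index in $\mathcal K$, and then eliminating $\mathcal K$. Hence it belongs to $[\{M,J\}]$.

**Proposition 3.1** *None of steps 1–15 of [7] increases the largest value of $\rho^*$ among the available matrices.*

*Proof* For a rule with one channel, (3) arises by gluing a copy of $J$ to every index of $M$ and a template to every such copy. Each template in the table is PSD after a row scaling, so Lemma 3.1 applies. It also applies to the PPT. The claim is clear for steps 2 and 6. Steps 4, 13 and 14 produce row scalings of PSD matrices, and step 15 produces triangular $\mathcal P$-matrices. □

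### 3.2 A Chain of Matrices of Order Three

Consider the $\mathcal P$-matrix
$$G=\begin{pmatrix}1&4&0\\0&1&-3\\-2&0&1\end{pmatrix}.$$
Let $L_\ell$ be the sum of copies of $G$ on the index sets $\{2j-2,2j-1,2j\}$, for $j=1,\dots,\ell$.

**Proposition 3.2** *We have $L_\ell\in\mathcal P$ and $\rho^*(L_\ell)\ge2^\ell$. Consequently, gluing cannot be derived from steps 1–15.*

*Proof* Lemma 3.1 gives $L_\ell\in\mathcal P$. Let $\mathbf x$ equal $1$ on the even indices and $0$ on the odd ones. Let $y_{2j}=(-2)^{\ell-j}$ and $y_{2j-1}=3y_{2j}$. Then
$$\mathbf x\circ L_\ell\mathbf x=\mathbf e_0-\mathbf e_{2\ell},\qquad \mathbf y\circ L_\ell\mathbf y=5(\mathbf e_{2\ell}-4^\ell\mathbf e_0).$$
For $\rho=\rho(\Lambda L_\ell)$, this gives $\lambda_{2\ell}\le\rho\lambda_0$ and $4^\ell\lambda_0\le\rho\lambda_{2\ell}$. Thus $\rho\ge2^\ell$. For large $\ell$ this exceeds $\rho^*(G)$, so the last assertion follows from Proposition 3.1. □

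## 4 Classification of Valid Rules

### 4.1 Single-Use Rules

Let $\mathcal T_j$ be the set of ports of the $j$th input. Let $H$ be the digraph of $T$ with a complete digraph added on every $\mathcal T_j$. Define $H_j$ in the same way, but add nothing on $\mathcal T_j$. We call the template *separated* if, for every $j$, the digraph $H_j$ has no path between distinct elements of $\mathcal T_j$.

**Lemma 4.1** *Let $T$ be separated. For each $j$, let $G_j$ be a matrix indexed by $\mathcal T_j$ and possibly by further indices of its own. Then $T+\sum_jG_j$ is a triangular completion of trees whose pieces are the $G_j$ and the components of $T$.*

*Proof* The matrix is block triangular, with one diagonal block
$$W_{\mathcal V}=T_{\mathcal V\mathcal V}+\sum_{\mathcal T_j\subseteq\mathcal V}G_j$$
for each strong component $\mathcal V$ of $H$. We show by induction on $g$ that $W_{\mathcal V}$ is a tree. If $\mathcal V$ contains no $\mathcal T_j$, then $W_{\mathcal V}$ is a component of $T$.

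Suppose that $\mathcal T_j\subseteq\mathcal V$. In $H_j$, each node of $\mathcal V$ is reachable from some $a\in\mathcal T_j$ and reaches some $b\in\mathcal T_j$. Separation forces $a=b$. Thus $\mathcal V$ is the union of the strong components $\mathcal V_a$ of $H_j$ that contain the ports $a\in\mathcal T_j$. By separation again, these sets are distinct, and no arc of $H_j$ joins two of them.

Therefore $W_{\mathcal V}$ arises from $G_j$ by gluing to each port $a$ the block that belongs to $\mathcal V_a$ when the $j$th input is omitted. These blocks are trees by induction. □

**Theorem 4.1** *A single-use rule is valid if and only if its template is a separated $\mathcal P_0$-matrix. In this case, for all inputs at which the rule is defined, its output belongs to $[\mathcal S]$, where $\mathcal S$ consists of the inputs, $J$, and the components of $T$.*

*Proof* For nonsingular inputs, $F=A+B(E+\Delta^{-1})^{-1}C$ is a Schur complement of $T+\operatorname{diag}(O,\Delta^{-1})$. By (F1) and (F2), validity therefore implies that

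$$T+\operatorname{diag}(\Lambda,G_1,\dots,G_g)\ \text{ is nonsingular for all }\Lambda\text{ and all }G_j\in\mathcal P. \tag{4}$$

Taking diagonal $G_j$ gives $T\in\mathcal P_0$.

Suppose that $H_j$ has a path from $a$ to $b$, where $a,b\in\mathcal T_j$ are distinct. Add matrices on the sets $\mathcal T_l$, $l\ne j$, to obtain a matrix $T'$ with digraph $H_j$. Apply Lemma 2.1 with $\mathcal K$ consisting of all indices except $a$ and $b$. For a generic $\Lambda'$, the Schur complement of $U=T'+\Lambda'$ onto $\{a,b\}$ has a nonzero $(a,b)$ entry. Hence $(U^{-1})_{ab}\ne0$.

Choose such a $\Lambda'$ so large that the blocks added to $T$ on the sets $\mathcal T_l$ are in $\mathcal P$. For $t=-1/(U^{-1})_{ab}$, the matrix $U+t\mathbf e_b\mathbf e_a^T$ is singular. The block added on $\mathcal T_j$ is triangular with positive diagonal, so it is also in $\mathcal P$. This contradicts (4). Thus $T$ is separated.

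Conversely, let $T\in\mathcal P_0$ be separated, and let the inputs be in $\mathcal P$. Choose $\varepsilon>0$ such that all $G_j=M_j^{-1}-\varepsilon I$ are in $\mathcal P$. Lemmas 3.1 and 4.1 give $T+\sum_jG_j\in\mathcal P_0$. Hence $T+\operatorname{diag}(O,\Delta^{-1})\in\mathcal P_0$ and $E+\Delta^{-1}\in\mathcal P$. So $F$ is defined and belongs to $\mathcal P_0$.

For the last assertion, apply Lemma 4.1 to (3), with $G_j=\left(\begin{smallmatrix}O&I\\-I&M_j\end{smallmatrix}\right)$. Each of these matrices is a tree over $\{M_j,J\}$. □

### 4.2 Uniform Rules

The preceding proof varies one input while keeping the others fixed. This is impossible for copies of the same input. We use a cyclic family of test matrices instead.

**Lemma 4.2** *Let $a_i,b_i>0$ for $i=1,\dots,n$, and let $\gamma_1\cdots\gamma_n<0$. With indices taken modulo $n$, the system*

$$y_{i+1}-b_{i+1}x_{i+1}=\gamma_i(y_i-a_ix_i),\qquad i=1,\dots,n, \tag{5}$$

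*is equivalent to $\mathbf y=M\mathbf x$ for some $M\in\mathcal P$.*

*Proof* Take a solution with $\mathbf x\circ\mathbf y\le\mathbf 0$. Then $y_i-a_ix_i$ and $y_i-b_ix_i$ have the same sign $\sigma_i$, and $\sigma_i=0$ only if $x_i=y_i=0$. By (5), $\sigma_{i+1}=\operatorname{sgn}(\gamma_i)\sigma_i$. Going around the cycle gives $\sigma_i=-\sigma_i$, so $\mathbf x=\mathbf y=\mathbf 0$.

In particular, $\mathbf x=\mathbf 0$ forces $\mathbf y=\mathbf 0$, so (5) can be solved for $\mathbf y$. The resulting matrix is in $\mathcal P$ by (F1). □

The next lemma is a form of a classical fact about groups with real spectra. We include its derivation from the theorems of Cartan and Lie.

**Lemma 4.3** *Let $\Gamma\subseteq GL_r(\mathbb R)$ be a path-connected group in which no element has a negative real eigenvalue. Let $\overline\Gamma$ be its closure in $GL_r(\mathbb R)$. Then the members of*
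$$\mathfrak g=\{Y:\ e^{tY}\in\overline\Gamma\text{ for all }t\in\mathbb R\}$$
*are simultaneously upper triangular in some basis of $\mathbb R^r$.*

*Proof* Suppose that $G\in\Gamma$ has a nonreal eigenvalue. Join $I$ to $G$ by a path $G(t)$ in $\Gamma$, and follow this eigenvalue continuously back to $1$ [15, Sect. II.5.2]. For some $t$, its argument is $\pm\pi/m$ with $m$ a positive integer. Then $G(t)^m$ has a negative eigenvalue, a contradiction. So all members of $\Gamma$ have real spectra. The same follows for $\overline\Gamma$, and then for $\mathfrak g$.

The set $\mathfrak g$ is a real Lie algebra [10, Chap. 3]. Because the spectra are real, the invariant form $\operatorname{tr}(YY')$ is positive semidefinite on $\mathfrak g$. Its kernel $\mathfrak n$ is an ideal, and the form is positive definite on $\mathfrak g/\mathfrak n$. The map $Y'\mapsto YY'-Y'Y$ is skew-adjoint on this quotient. Its eigenvalues are differences of eigenvalues of $Y$, so they are real. Hence this map is zero on the quotient, that is, $[\mathfrak g,\mathfrak g]\subseteq\mathfrak n$.

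Cartan's criterion states that a matrix Lie algebra is solvable if $\operatorname{tr}(YY')=0$ for all $Y\in[\mathfrak g,\mathfrak g]$ and $Y'\in\mathfrak g$. Lie's theorem then gives a common complex eigenvector; see [13, Sect. 4] for both. The eigenvalues are real, so its real or imaginary part is a common real eigenvector. Repeating this on the quotient space gives the basis. □

A *change of channels* uses a nonsingular $Q$ for which every $Q^{-1}\Pi_jQ$ is diagonal. It replaces $B_\theta,C_\theta,E_\theta,\Pi_j$ by $B_\theta Q,\ Q^{-1}C_\theta,\ Q^{-1}E_\theta Q,\ Q^{-1}\Pi_jQ$. This changes neither the outputs nor the inputs at which they are defined.

**Theorem 4.2** *A uniform rule is valid if and only if, after one change of channels, every $T_\theta$ satisfies the following conditions:*

1. *$T_\theta\in\mathcal P_0$;*
2. *the digraph of $T_\theta$ has no path from a channel $s$ to a channel $s'<s$.*

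*In this form, every instance remains valid when the $r$ channels carry independent inputs.*

*Proof* Assume conditions 1 and 2, and regard an instance as a single-use rule with $r$ inputs. Its template is the direct sum of the $T_{\theta_i}$, so it belongs to $\mathcal P_0$. The channel number never decreases along a path in $H$. Therefore a path in $H_s$ between two ports of channel $s$ uses no added arc. It stays within one $T_{\theta_i}$, which has only one port of channel $s$. So the template is separated, and Theorem 4.1 gives validity with independent inputs.

Now assume that the rule is valid. Taking $n=1$ and letting the inputs tend to zero shows that $A_\theta\in\mathcal P_0$. We call each matrix
$$X=E_\theta+C_\theta(A_\theta+\Lambda)^{-1}B_\theta$$
a *load*. We claim that, for all loads $X_1,\dots,X_n$ and all inputs in $\mathcal P$, the system

$$\mathbf y=\Delta\mathbf x,\qquad\mathbf x_i=-X_i\mathbf y_i\quad(i=1,\dots,n) \tag{6}$$

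has only the zero solution. Here $\mathbf x_i,\mathbf y_i\in\mathbb R^r$ are the blocks of $\mathbf x$ and $\mathbf y$.

Indeed, let $X_i$ come from $\theta_i$ and $\Lambda_i$, and put $\mathbf u_i=-(A_{\theta_i}+\Lambda_i)^{-1}B_{\theta_i}\mathbf y_i$. Then
$$(I+E\Delta)\mathbf x=C\mathbf u,\qquad F\mathbf u=A\mathbf u+B\mathbf y=-\operatorname{diag}(\Lambda_1,\dots,\Lambda_n)\mathbf u.$$
By (F2), $\mathbf u=\mathbf 0$, and hence $\mathbf x=\mathbf y=\mathbf 0$. The case $n=1$, with all inputs equal to $a$, shows that $I+aX$ is nonsingular for every load $X$ and every $a>0$.

Let $\Gamma$ consist of all finite products of matrices
$$\Omega\,(I+aX)(I+bX)^{-1},\qquad\Omega=\sum_j\omega_j\Pi_j,$$
where $X$ is a load and $a,b,\omega_j>0$. The factors $\Omega$ and $(I+aX)(I+bX)^{-1}$ are themselves of this form, as are their inverses. So $\Gamma$ is a group. Moving $a$ to $b$ and each $\omega_j$ to $1$ shows that it is path-connected.

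Suppose that a product $G_n\cdots G_1$ of such matrices has an eigenvalue $-\mu<0$, with a real eigenvector $\mathbf h_1$. Let $G_i$ have parameters $a_i,b_i,X_i$ and $\Omega_i=\sum_j\omega_{ij}\Pi_j$. Define
$$\mathbf h_{i+1}=G_i\mathbf h_i,\qquad\mathbf y_i=(I+b_iX_i)^{-1}\mathbf h_i,\qquad\mathbf x_i=-X_i\mathbf y_i.$$
Then
$$\mathbf y_i-b_i\mathbf x_i=\mathbf h_i,\qquad\Omega_i(\mathbf y_i-a_i\mathbf x_i)=\mathbf h_{i+1},\qquad\mathbf h_{n+1}=-\mu\mathbf h_1.$$
Let $M_j\in\mathcal P$ be given by Lemma 4.2, with $\gamma_i=\omega_{ij}$ for $i<n$ and $\gamma_n=-\omega_{nj}/\mu$. In every channel of the $j$th input, the coordinates of $\mathbf x$ and $\mathbf y$ satisfy (5) for this same matrix $M_j$. We have found a nonzero solution of (6), a contradiction.

Thus Lemma 4.3 applies. Clearly $\Pi_j\in\mathfrak g$. Letting $b\to0$ gives $I+aX\in\overline\Gamma$. Hence $e^{tX}=\lim_m(I+tX/m)^m\in\overline\Gamma$ for $t>0$, and for $t<0$ by inversion. So every load belongs to $\mathfrak g$.

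We obtain subspaces $V_0\subset V_1\subset\dots\subset V_r$, with $\dim V_s=s$, that are invariant under all loads and all $\Pi_j$. Since $V_s=\bigoplus_j\Pi_jV_s$, we can choose a vector of $V_s\setminus V_{s-1}$ in the range of some $\Pi_j$. These vectors define a change of channels, after which all loads are upper triangular.

A load is the Schur complement of $T_\theta+\operatorname{diag}(\Lambda,O)$ onto the ports. By Lemma 2.1, no path through output indices alone leads from a channel to a smaller one. Splitting an arbitrary path at its ports gives condition 2.

Finally, the diagonal entries of a load are nonnegative, because $I+aX$ is nonsingular for all $a>0$. Therefore
$$\det\bigl(T_\theta+\operatorname{diag}(\Lambda,\Lambda')\bigr)=\det(A_\theta+\Lambda)\det(X+\Lambda')>0,$$
and (F2) gives condition 1. □

**Corollary 4.1** *Every output of a valid single-use or uniform rule of size $k$ belongs to $[\mathcal S]$, where $\mathcal S$ consists of the inputs and the $\mathcal P_0$-matrices of order at most $\max\{k,2\}$.*

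*Proof* By Theorems 4.1 and 4.2, it remains to bound the order of a component of the template. A component contains at most one port of each input. For a uniform rule in the form of Theorem 4.2, it contains at most one port altogether.

Take positive diagonal inputs. The principal submatrix of $F$ on the output indices of the component is a Schur complement of the corresponding component of $T+\operatorname{diag}(O,\Delta^{-1})$. The entries of $\Delta$ at its ports vary independently. By Lemma 2.1, this Schur complement is generically irreducible. So the number of output indices in the component is at most the width. □

The templates need not be sufficient, even for a rule that preserves sufficiency. For example, $\left(\begin{smallmatrix}I&M\\-I&I\end{smallmatrix}\right)\in\mathcal P$ for every sufficient $M$, because each of its principal minors is $1$ or a principal minor of $I+M$. Its template $\left(\begin{smallmatrix}1&0&1\\-1&1&0\\0&-1&0\end{smallmatrix}\right)$ is not sufficient.

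**Corollary 4.2** *Let $f$ be a real rational function such that $f(M)$ is defined and sufficient for every sufficient $M$ of every order. Then $f$ is a quotient of polynomials of degree at most one.*

*Proof* Since $f(0)$ is defined, we can write $f(1/\zeta)=\alpha+\mathbf b^T(\zeta I+E)^{-1}\mathbf c$, where the eigenvalues of $-E$ are the poles of $f(1/\zeta)$. This represents $M\mapsto f(M)$ as a valid uniform rule with one template and one output index. After the change of channels, the component of that index has order at most two. Evaluating the rule at $n=1$ gives the claim. □

In contrast, rational functions of every degree preserve the PSD matrices, for instance $\sum_{j=1}^m(z+j)^{-1}$.

## 5 Matrices That Cannot Be Generated

A *derivation* starts from sufficient matrices, called *seeds*. It applies finitely many valid rules of either kind, PPTs and transpositions, wherever they are defined. Its length and the orders of its intermediate matrices are unrestricted.

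**Lemma 5.1** *Every irreducible member of $[\mathcal S]$ is a Schur complement of a tree over $\mathcal S$.*

*Proof* Consider the triangular completions of Schur complements of trees. It suffices to show that this class is closed under the three operations. This is clear for triangular completion. A Schur complement acts separately on the diagonal blocks of a block triangular matrix, and successive Schur complements combine into one.

When two block triangular matrices are glued, we merge the two blocks containing the common index. Placing the earlier blocks of both matrices before the merged block, and the later ones after it, gives a block triangular matrix. The merged block is a Schur complement of the two glued trees. □

**Theorem 5.1** *Let $F$ be a prime matrix of order $n\ge4$. If $F$ has a derivation using rules of size less than $n$, then some seed $S$ has order at least $n$ and satisfies $\rho^*(S)\ge\rho^*(F)$.*

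*Proof* By Corollary 4.1 and Lemma 5.1, $F=W/\mathcal K$ for a tree $W$. Its pieces are seeds, transposed seeds, or $\mathcal P_0$-matrices of order less than $n$. Call the $n$ indices outside $\mathcal K$ *visible*.

Add $\varepsilon I$ to every piece, and call the resulting tree $W_\varepsilon$. Then $W_\varepsilon\in\mathcal P$, so the indices in $\mathcal K$ can be eliminated one at a time, in any order. The matrices $F_\varepsilon=W_\varepsilon/\mathcal K$ tend to $F$, and they are prime for small $\varepsilon>0$.

The incidence graph of pieces and indices is a tree in the graph-theoretic sense. Delete an index node $i$, and let $\mathcal U$ be the set of indices in some of the resulting branches. All entries of $W_\varepsilon$ between $\mathcal U$ and its complement lie in row $i$ or column $i$. So both off-diagonal blocks have rank at most one. Eliminating an index acts on these blocks by row or column operations and deletions, which do not increase their ranks. Since $F_\varepsilon$ is prime,

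$$\mathcal U\text{ contains at most one, or at least }n-1,\text{ visible indices.} \tag{7}$$

In particular, each edge of the incidence graph has at least $n-1$ visible indices on one side. Direct the edge towards that side, and take a sink. Every branch at the sink contains at most one visible index. If the sink were an index, two of its branches together would violate (7). Hence the sink is a piece $S$, and it has at least $n$ indices. It is therefore a seed or a transposed seed, and it does not depend on $\varepsilon$.

Eliminate all indices of $\mathcal K$ that do not belong to $S$. What remains is $S+\varepsilon I$, with $\mathcal P_0$-matrices of order at most two glued to its indices. Those of order two are irreducible, since otherwise $F_\varepsilon$ would be reducible. By (1) and Lemma 3.1,
$$\rho^*(F_\varepsilon)\le\rho^*(S+\varepsilon I)\le\rho^*(S).$$

Choose $\Lambda_\varepsilon$ of trace one with $\rho(\Lambda_\varepsilon F_\varepsilon)\le\rho^*(S)+\varepsilon$. Let $D$ be a limit point as $\varepsilon\to0$. The inequality in Definition 2.2 passes to the limit, so $\rho(DF)\le\rho^*(S)$. In particular, $DF$ is sufficient. If $d_j=0<d_i$, then $f_{ij}=0$ by (F3). Since $F$ is irreducible, $D$ has no zero diagonal entry. Thus $\rho^*(F)\le\rho^*(S)$. □

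For $\mathcal P$-matrices, primeness is the only obstruction to a derivation from smaller matrices.

**Theorem 5.2** *A $\mathcal P$-matrix $F$ of order $n\ge4$ has a derivation from seeds of order less than $n$, using rules of size less than $n$, if and only if it is not prime. In this case, two seeds and rules of size at most three suffice.*

*Proof* Necessity follows from Theorem 5.1. Gluing and triangular completion of two inputs are valid single-use rules of width one. If $F$ is reducible, it is a triangular completion of two of its principal submatrices. Otherwise, write
$$F=\begin{pmatrix}F_1&\mathbf p\mathbf q^T\\ \mathbf r\mathbf s^T&F_2\end{pmatrix},$$
where both diagonal blocks have order at least two. For subsets $\mathcal A$ and $\mathcal B$ of the two index sets, put
$$\sigma_{\mathcal A}=\mathbf s_{\mathcal A}^TF_{\mathcal A\mathcal A}^{-1}\mathbf p_{\mathcal A},\qquad\tau_{\mathcal B}=\mathbf q_{\mathcal B}^TF_{\mathcal B\mathcal B}^{-1}\mathbf r_{\mathcal B},$$
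with value zero for the empty set. The principal minor on $\mathcal A\cup\mathcal B$ equals $\det F_{\mathcal A\mathcal A}\det F_{\mathcal B\mathcal B}\,(1-\sigma_{\mathcal A}\tau_{\mathcal B})$. Hence $\sigma_{\mathcal A}\tau_{\mathcal B}<1$.

Choose $-\alpha$ slightly below the least $\tau_{\mathcal B}$ and $\beta$ slightly above the greatest. Then $\alpha,\beta>0$, and $-\alpha\sigma_{\mathcal A}<1$ and $\beta\sigma_{\mathcal A}<1$ for all $\mathcal A$. By the determinant formula for rank-one updates, the four matrices
$$F_1+\alpha\mathbf p\mathbf s^T,\quad F_1-\beta\mathbf p\mathbf s^T,\quad F_2+\mathbf r\mathbf q^T/\alpha,\quad F_2-\mathbf r\mathbf q^T/\beta$$
are in $\mathcal P$. They arise by deleting or eliminating the extra index in
$$G=\begin{pmatrix}F_1+\alpha\mathbf p\mathbf s^T&\alpha\mathbf p\\ \mathbf s^T&\frac{\alpha}{\alpha+\beta}\end{pmatrix},\qquad G'=\begin{pmatrix}\frac{\beta}{\alpha+\beta}&-\mathbf q^T/\alpha\\-\mathbf r&F_2+\mathbf r\mathbf q^T/\alpha\end{pmatrix}.$$
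Thus $G,G'\in\mathcal P$, and both have order less than $n$. Glue them at the extra index, pivot on that index and delete it. The result is $F$. □

The sufficient matrices outside $\mathcal P$ form a set of measure zero. So almost no sufficient matrix of order $n\ge4$ has a derivation of this kind.

### 5.1 Explicit Examples

Let $Z$ have order $n$, with $z_{i,i+1}=1$ for $i<n$, $z_{n1}=(-1)^{n-1}$, and zeros elsewhere. Define
$$R_n=I+4Z-Z^T.$$
For $n=3$, this is a member of the family in [8, Proposition 1.6].

**Corollary 5.1** *Let $n\ge5$. Then $R_n\in\mathcal P$. Allow as seeds all sufficient matrices of order less than $n$ and all matrices with optimized handicap zero. There is a neighborhood of $R_n$ in which no matrix has a derivation using rules of size less than $n$.*

*Proof* In the permutation expansion of a principal minor, fixed points contribute the factor $1$ and transpositions contribute $0$ or $4$. The only longer cycles with nonzero weight are the two of length $n$, which contribute $4^n+(-1)^n$ together. So $R_n\in\mathcal P$.

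The digraph of $R_n$ is an $n$-cycle with arcs in both directions, so $R_n$ is irreducible. The edges crossing a rank-one cut would form a complete bipartite subgraph of this cycle, with an even number of edges. For $n\ge5$, they would be the two edges at one node, and one side of the cut would have a single element. Hence $R_n$ is prime.

For each cyclic pair $(i,i+1)$, a suitable $\pm1$ vector supported on the pair has products $-3$ at $i$ and $2$ at $i+1$. Thus $3\lambda_i\le2\rho(\Lambda R_n)\lambda_{i+1}$. Multiplying these inequalities gives $\rho^*(R_n)\ge3/2$. The same $n$ vectors give $\rho^*>1$ for all nearby matrices, which are also prime. Theorem 5.1 completes the proof. □

These examples also show that some restriction on the reuse of inputs is needed. For fixed $n\ge5$, consider the polynomial map $M\mapsto I+m_{12}^2(4Z-Z^T)$ on $2\times2$ matrices. By the same expansion, all its values are in $\mathcal P$. It has width one, and it produces $R_n$. So Theorem 5.1 fails for formulas that reuse an input and are also tied to one order.

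## 6 Conclusion

We determined the single-use and uniform linear fractional rules that map $\mathcal P$ into $\mathcal P_0$. Beyond Schur complements, triangular completions and constants, they contain one operation, gluing. Adding it to the list of [7] gives sparse integer matrices whose handicap stays exponential under every scaling.

No further rules of these two kinds, of size less than $n$, can generate a prime matrix of order $n\ge4$ from smaller ones. A benchmark built with them can contain a large prime matrix with positive optimized handicap only if it starts from a seed that is at least as large in both respects.

Two questions remain open. We have not determined exactly which valid rules also preserve sufficiency when principal minors vanish. Our classification also does not cover entrywise products, or formulas whose validity depends on using both $M$ and $M^T$.
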